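# Optimal rate of convergence of random walks conditioned to stay in a convex cone

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider an open convex cone $K\subsetneq\mathbb R^d$ and a centered lattice random walk with identity covariance and an exponential moment. We couple the walk conditioned to stay in $K$ forever with the Brownian motion conditioned in the same way, so that the error up to time $n$ is almost surely $O(\log n)$, as in the Komlós–Major–Tusnády theorem. For this walk, and for the meander and the excursion in $K$, the Fortet–Mourier distance to the Brownian limit has exact order $n^{-1/2}\log n$. The starting point, and the endpoint of the excursion, are fixed points at which the relevant harmonic function is positive. We also obtain a relative error $O(n^{-1/2}\log n)$ in the Denisov–Wachtel asymptotics for survival and local probabilities. No smoothness of the cone is required.

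## 1. Introduction

The speed of a functional limit theorem can be measured with Lipschitz test functions or, dually, with couplings. For a free random walk, test functions are handled by Stein's method in [4]. Couplings give the optimal answer: if the steps have an exponential moment, the walk can be kept within $O(\log n)$ of a Brownian motion up to time $n$. This is due to Komlós, Major and Tusnády [16] on the line and to Zaitsev [22] in $\mathbb R^d$.

Conditioning on an event of vanishing probability destroys such a coupling. Decreusefond and Jacquet [5] address this difficulty for lattice bridges through Radon–Nikodym derivatives. They obtain the Fortet–Mourier rate $n^{-1/18}\log n$ for Rademacher and centered Poisson steps, and they attribute the loss to the singularity of the derivative at the pinned end. For these two bridges the loss can be avoided by dyadic constructions [16, 17], which extend to a large class of one-dimensional bridges [10]. This raises the question of whether a singular conditioning that constrains the whole path also preserves the optimal rate.

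The basic conditioning of this kind is to stay in a cone. It covers positive excursions, non-colliding walks, and the quadrant walks that encode decorated planar maps. Denisov and Wachtel [7, 8] constructed the harmonic function of the killed walk and found the asymptotics of its survival and local probabilities. Duraj and Wachtel [12] proved the invariance principles, without rates.

To our knowledge, rates are available only in particular situations. For special step laws on the half-line or in a Weyl chamber, the conditioned walk is the image of the free walk under a Lipschitz map of Pitman type [20, 2], so the free coupling can be transported. On the half-line, Berry–Esseen bounds and corrections are known for the position at a single time [6]. Closest in spirit is the work of Collin and Popov [3], who use the free coupling to approximate the planar simple walk conditioned to avoid the origin.

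We show that, for lattice steps with an exponential moment, conditioning to stay in a convex cone does not change the order of the approximation. As in [5], we work with Radon–Nikodym derivatives, but we use them locally. When the walk is at distance $\delta$ from the boundary, we couple it for a time slightly shorter than $\delta^2$, during which the derivative is regular. This produces $O(\log^2n)$ blocks. Each block ends with an error of order one which is almost centered, so these errors add up as a martingale does.

Convexity is used twice. It prevents the conditioned Brownian motion from amplifying earlier errors. It also gives a comparison of the discrete and continuous harmonic functions with no logarithmic loss, and this controls the bias of each block.

Section 2 states the main theorems. Section 3 collects the notation and the quoted results, and states two general estimates on which the argument rests. Section 4 contains the proofs.

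## 2. Main results

Let $\mathcal F$ be the set of functions on $\mathcal C([0,1],\mathbb R^d)$ that are bounded by $1$ and $1$-Lipschitz for the uniform norm. By Kantorovich duality, the Fortet–Mourier distance satisfies
$$\mathrm{dist}_{F.M.}(\mu,\nu):=\sup_{F\in\mathcal F}\Big(\int F\,d\mu-\int F\,d\nu\Big)=\inf\mathbb E\big[\min(\|\omega-\omega'\|_\infty,2)\big],\tag{2.1}$$
where the infimum is over couplings $(\omega,\omega')$ of $\mu$ and $\nu$.

Let $X,X_1,X_2,\dots$ be i.i.d. vectors of $\mathbb R^d$, $d\ge1$, with law $\mathcal L$. We make two assumptions throughout.

- **(H1)** $X$ is centered with identity covariance, and $\mathbb Ee^{\lambda|X|}<\infty$ for some $\lambda>0$. The group $\Lambda$ generated by the differences of points of the support is a lattice.
- **(H2)** $K$ is a nonempty open convex cone with vertex $0$, and $K\ne\mathbb R^d$.

Any nondegenerate covariance can be reduced to the identity by a linear map. Write $|\Lambda|$ for the covolume of $\Lambda$, and fix a point $s_0$ of the support. Under $\mathbb P_x$, let $S_n=x+X_1+\dots+X_n$, interpolated linearly between integer times, and let $\tau=\min\{n:S_n\notin K\}$.

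Let $u$ be the positive harmonic function on $K$ that vanishes on $\partial K$. It is unique up to a factor, which we fix, and it is homogeneous of some degree $p\ge1$. By [8], the limit
$$V(x)=\lim_{n\to\infty}\mathbb E_x[u(S_n);\tau>n],\qquad x\in K,$$
exists and satisfies $V(x)=\mathbb E_x[V(S_1);\tau>1]$. It is positive at every point from which the walk can move arbitrarily far from $\partial K$ without leaving $K$. If $V(x)>0$, the *walk conditioned to stay in $K$* has the law $\mathbb P^V_x$, whose density with respect to $\mathbb P_x$ up to time $n$ is $V(S_n)\mathbf 1_{\{\tau>n\}}/V(x)$.

Its Brownian counterpart is the diffusion
$$dZ_t=dW_t+\nabla\log u(Z_t)\,dt\tag{2.2}$$
started from the vertex, where $W$ is a standard Brownian motion.

**Theorem 2.1.** *Assume (H1) and (H2). Let $x\in K$ satisfy $V(x)>0$, and let $S$ have law $\mathbb P^V_x$.*

*(i) There is a coupling of $S$ and $Z$ such that, almost surely,*
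$$\sup_{t\le n}|S_t-Z_t|=O(\log n).$$

*(ii) For every $q\ge1$ there are a coupling and a constant $C$ such that, for all $n\ge2$,*
$$\Big\|\sup_{t\le n}|S_t-Z_t|\Big\|_{L^q}\le C\log n.$$

*(iii) There is $c>0$ such that, in every coupling, $\sup_{t\le n}|S_t-Z_t|\ge c\log n$ with probability tending to one.*

We next condition over a finite horizon. Let $V'$ be the function $V$ associated with the steps $-X_i$. Define three laws of the rescaled path $(n^{-1/2}S_{nt})_{t\in[0,1]}$:

- $\mu_n^\infty$ is its law under $\mathbb P_x^V$;
- $\mu_n^{me}$ is its law under $\mathbb P_x(\,\cdot\mid\tau>n)$;
- $\mu_n^{ex}$ is its law under $\mathbb P_x(\,\cdot\mid\tau>n,\ S_n=y)$.

Let $\mu^\infty$ be the law of $Z$ on $[0,1]$. Let $\mu^{me}$ and $\mu^{ex}$ be the laws of the Brownian meander in $K$ and of the Brownian excursion in $K$ from the vertex to itself. Their definitions are recalled in Section 3.1.3.

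**Theorem 2.2.** *Assume (H1) and (H2), and fix $x,y\in K$ with $V(x)>0$ and $V'(y)>0$. There are $c,C>0$ such that, for $*\in\{\infty,me,ex\}$ and all large $n$,*
$$c\,\frac{\log n}{\sqrt n}\le\mathrm{dist}_{F.M.}(\mu_n^*,\mu^*)\le C\,\frac{\log n}{\sqrt n}.$$
*For the excursion, $n$ is restricted to the integers such that $y-x\in ns_0+\Lambda$.*

The same proof gives error terms in the asymptotics of [7].

**Theorem 2.3.** *Under the assumptions of Theorem 2.2, there are $\kappa^{me},\kappa^{ex}>0$, depending only on $K$ and $u$, such that*
$$\mathbb P_x(\tau>n)=\kappa^{me}\,V(x)\,n^{-p/2}\Big(1+O\Big(\frac{\log n}{\sqrt n}\Big)\Big),$$
*and, when $y-x\in ns_0+\Lambda$,*
$$\mathbb P_x(\tau>n,\ S_n=y)=\kappa^{ex}\,|\Lambda|\,V(x)V'(y)\,n^{-p-d/2}\Big(1+O\Big(\frac{\log n}{\sqrt n}\Big)\Big).$$

For example, if $K=\{x_1<\dots<x_d\}$, then $u$ is the Vandermonde determinant and $Z$ is Dyson's Brownian motion. Take $d$ independent copies of any one-dimensional walk satisfying (H1), and condition them to remain ordered. By Theorem 2.1, they can be kept within $O(\log n)$ of the eigenvalues of a Hermitian Brownian motion.

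**Remark 2.4.** The couplings in (i) and (ii) are different. We do not prove the exponential tail inequality of [16] for the conditioned walk, and we do not track the dependence of the constants on $K$ or $d$.

## 3. General strategy

### 3.1. Definitions and notations

#### 3.1.1. General notations

The symbols $\lesssim$, $\asymp$ and $O(\cdot)$ hide constants that depend on $K$, on $\mathcal L$ and on the parameters fixed in the statement being proved. The letters $c,C$ denote such constants. We write $B(x,r)$ for a Euclidean ball, $\varphi_t$ for the density of $\mathcal N(0,tI)$, and $\pi_n(z)=\mathbb P_0(S_n=z)$. We also put $Qf(x)=\mathbb Ef(x+X)$.

Extend $u$ and $V$ by zero outside $K$, and let $\delta(x)=\mathrm{dist}(x,K^c)$. Fix $v\in K$ with $\delta(v)=1$. Since $K+\overline K\subset K$,
$$y\in K,\ |y-x|\le r\quad\Longrightarrow\quad x+rv\in K.\tag{3.1}$$
Also, $\delta(x)+r\le\delta(x+rv)\le\delta(x)+r|v|$ for $x\in K$.

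Let $k_t(z,z')$ be the transition density of Brownian motion killed on leaving $K$, and let $k_t(z)=\int k_t(z,z')\,dz'$.

#### 3.1.2. Quoted results

**Strong approximation** [22]. For every $A$ there is $C$ such that, for $n\ge2$, the free walk and a Brownian motion $B$ with the same starting point can be coupled with
$$\mathbb P\Big(\sup_{t\le n}|S_t-B_t|>C\log n\Big)\le n^{-A}.\tag{3.2}$$
The constant depends only on $A,d,\lambda$ and a bound on $\mathbb Ee^{\lambda|X|}$.

**Local limit theorem** [21]. We have $\sup_z\pi_n(z)\lesssim n^{-d/2}$. For $n$ large and $z\in ns_0+\Lambda$ with $|z|\le cn$,
$$\pi_n(z)=|\Lambda|\,\varphi_n(z)\exp\big(O(n^{-1/2}+|z|^3n^{-2})\big).\tag{3.3}$$
This is the local central limit theorem with remainder, applied to the tilted law $\mathcal L_\theta(ds)\propto e^{\langle\theta,s\rangle}\mathcal L(ds)$ of mean $z/n$. That theorem is uniform for small $\theta$, and a tilt of a tilt is again a tilt. Hence (3.2) and (3.3) hold uniformly for the laws $\mathcal L_\theta$, with $\theta$ small, once these are centered and normalized to identity covariance.

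**Heat kernel bound** [14]. The cone $K$ is the domain above a Lipschitz graph in the direction $v$. Therefore
$$k_t(z,z')\lesssim\frac{u(z)u(z')}{t^{d/2}\,u(z+\sqrt t\,v)^2}\,e^{-c|z-z'|^2/t}.\tag{3.4}$$

**A transport inequality** [18]. Let $q>1$ have conjugate exponent $q'$. Let $\mu$ be a probability measure on $\mathbb R^d$ with a smooth positive density, and let $f$ be a probability density with respect to $\mu$. Then the Wasserstein distance satisfies
$$\mathcal W_q(f\mu,\mu)\le q\sup\Big\{\int\phi\,(f-1)\,d\mu:\ \|\nabla\phi\|_{L^{q'}(\mu)}\le1\Big\}.$$
Suppose that the density of $\mu$ with respect to the standard Gaussian law lies between two positive constants. Then $\mu$ inherits the Gaussian Poincaré inequality in $L^{q'}$, and so
$$\mathcal W_q(f\mu,\mu)\lesssim\|f-1\|_{L^q(\mu)}.\tag{3.5}$$

#### 3.1.3. The conditioned Brownian processes

The function $k_t(\cdot)$ is log-concave by Prékopa's theorem, and $t^{p/2}k_t(\cdot)$ converges to a positive multiple of $u$ [1]. Thus $u$ is log-concave. By homogeneity, $u^{1/p}$ is concave and superadditive on $K$. It follows that, for $x\in K$, $y\in\mathbb R^d$, $r>0$ and $s\ge1$,
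$$u(y)\le u(x+|y-x|v),\qquad u(x+srv)\le s^pu(x+rv),\qquad u(y)\le u(x)\Big(1+\frac{|y-x|}{\delta(x)}\Big)^p.\tag{3.6}$$
Superadditivity also gives $u\gtrsim\delta^p$. From (3.4) we deduce
$$k_t(z)\lesssim t^{-p/2}u(z),\qquad k_t(z,z')\lesssim t^{-p-d/2}u(z)u(z')\,e^{-c|z-z'|^2/t}.\tag{3.7}$$

Put $b=\nabla\log u$. For $z\in K$, the solution $Z^z$ of (2.2) started at $z$ is the Doob transform of killed Brownian motion by $u$, and it never leaves $K$. Since $\langle b(z)-b(z'),z-z'\rangle\le0$, solutions driven by the same $W$ satisfy
$$|Z^z_t-Z^{z'}_t|\le|z-z'|\qquad(t\ge0).\tag{3.8}$$
The process $Z$ is the uniform limit of $Z^z$ as $z\to0$. It has Brownian scaling, and by (3.7) the density of $Z_1$ is at most $Cu(z)^2e^{-c|z|^2}$.

Euler's identity and the monotonicity of $u$ in the directions of $K$ give $\langle z'-z,b(z')\rangle\le p$ for $z,z'\in K$. Hence $|Z^z-z|$ is dominated by a Bessel process of dimension $d+2p$. For every $q$, uniformly in $z$,
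$$\Big\|\sup_{t\le m}|Z_t^z-z|\Big\|_{L^q}\lesssim\sqrt m.\tag{3.9}$$

The law $\mu^{me}$ is the limit, as $z\to0$, of Brownian motion from $z$ conditioned to stay in $K$ on $[0,1]$. The law $\mu^{ex}$ is the limit, as $z,z'\to0$, of the Brownian bridge from $z$ to $z'$ under the same conditioning. For a path $\omega$ on $[0,n]$, put $F_n(\omega)=F(n^{-1/2}\omega(n\,\cdot))$. For $0<a<n/2$,
$$\kappa^{me}\int F\,d\mu^{me}=n^{p/2}\,\mathbb E\Big[\frac{\mathbf 1_{\{\beta\subset K\}}}{u(Z_a)}\,F_n(Z\oplus\beta)\Big],\tag{3.10}$$
$$\kappa^{ex}\int F\,d\mu^{ex}=n^{p+d/2}\,\mathbb E\Big[\frac{\varphi_{n-2a}(Z'_a-Z_a)}{u(Z_a)u(Z'_a)}\,\mathbf 1_{\{\beta\subset K\}}\,F_n(Z\oplus\beta\oplus Z')\Big].\tag{3.11}$$
Here $\oplus$ denotes concatenation, $Z$ is restricted to $[0,a]$, and $Z'$ is an independent copy which is traversed backwards. In (3.10), $\beta$ is a Brownian motion of duration $n-a$ started from $Z_a$. In (3.11), it is a Brownian bridge of duration $n-2a$ from $Z_a$ to $Z'_a$.

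To check these formulas, first start the processes at $z,z'\in K$. The formulas then express the Markov property, with the constants replaced by $n^{p/2}k_n(z)/u(z)$ and $n^{p+d/2}k_n(z,z')/(u(z)u(z'))$. Once $\beta$ is integrated out, the integrands are continuous, and they are bounded by (3.7). We may therefore let $z,z'\to0$. This also defines $\kappa^{me}$ and $\kappa^{ex}$, which do not depend on $n$ or $a$.

### 3.2. General results

The first estimate compares the two harmonic functions, and hence the two Radon–Nikodym derivatives.

**Theorem 3.1.** *Assume (H1) and (H2). Uniformly in $x\in K$,*
$$|V(x)-u(x)|\lesssim\frac{u(x+v)}{1+\delta(x)}.\tag{3.12}$$
*Moreover, if $\delta(x)$ is large enough, then for all $y,y'\in B(x,\delta(x)/4)$ with $y-y'\in\Lambda$,*
$$|(V-u)(y)-(V-u)(y')|\lesssim|y-y'|\,\frac{u(x)}{\delta(x)^2}.\tag{3.13}$$

In particular, $V/u=1+O(1/\delta)$ on $\{\delta\ge1\}$. The second estimate treats free bridges in any dimension.

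**Proposition 3.2.** *Assume (H1). For every $A\ge1$ there is $C$ with the following property. Let $m\ge2$, $\pi_m(z)>0$ and $|z|^2\le Am\log m$. Then the walk from $0$ conditioned on $S_m=z$ can be coupled with a Brownian bridge $B^{br}$ from $0$ to $0$ of duration $m$ so that*
$$\mathbb P\Big(\sup_{t\le m}\big|S_t-\tfrac tmz-B^{br}_t\big|>C\log m\Big)\le Cm^{-A}.$$

## 4. Proofs

### 4.1. Proof of Theorem 3.1

We use two lemmas, whose proofs follow that of the theorem. Put
$$g=\langle v,\nabla u\rangle,\qquad\rho=u/g,\qquad h(s)=(2+s)^{-2}\log^{-2}(2+s).$$

**Lemma 4.1.** *On $K$ we have $|\nabla^ju|\lesssim u/\delta^j$ for each $j$, as well as $g\asymp u/\delta$ and $|\nabla\rho|\gtrsim1$. For $x\in K$ and $r>0$,*
$$\sup_{K\cap B(x,r)}g\lesssim\frac{u(x+rv)}r,\qquad\int_{K\cap B(x,r)}|\nabla^2u|^2\lesssim r^{d-4}u(x+rv)^2.\tag{4.1}$$

**Lemma 4.2.** *There are $R\ge2$ and nonnegative functions $w,\tilde w$ on $\mathbb R^d$, with $w\asymp u/(1+\delta)$ and $\tilde w\lesssim u$, such that on $\{\delta\ge R\}$,*
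$$|Qu-u|\lesssim\min\big(w-Qw,\ u\delta^{-3}\big),\qquad u\,h(\delta)\lesssim\tilde w-Q\tilde w,\qquad Q\sqrt u\le e^{-c/\delta^2}\sqrt u.$$

Supersolutions built from Green potentials are used in [9]. The point of Lemma 4.2 is that convexity allows $w$ to have the exact order $u/\delta$.

*Proof of Theorem 3.1.* Write $\hat y=y+Rv$. Before time $\tau$ we have $\delta(\hat S_t)\ge R$, and Dynkin's formula gives
$$\mathbb E_xw(\hat S_{n\wedge\tau})+\mathbb E_x\sum_{t<n\wedge\tau}(w-Qw)(\hat S_t)=w(\hat x).$$
The same formula for $u$, together with Lemma 4.2, yields $|\mathbb E_xu(\hat S_{n\wedge\tau})-u(\hat x)|\lesssim w(\hat x)$.

Next, $0\le u(\hat y)-u(y)\lesssim w(\hat y)$ for all $y\in\mathbb R^d$. If $\delta(y)\le1$, this holds because $\delta(\hat y)\lesssim1$. Otherwise it follows from (3.6). Since $u(S_\tau)=0$, we obtain
$$\big|\mathbb E_x[u(S_n);\tau>n]-u(x)\big|\lesssim w(\hat x)\lesssim\frac{u(x+v)}{1+\delta(x)}.$$
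Letting $n\to\infty$ proves (3.12).

For (3.13), put $\delta=\delta(x)$, $M=u(x)/\delta$ and $f=(V-u)\mathbf 1_{B(x,3\delta/4)}$. By (3.12), $|f|\lesssim M$. On $B(x,\delta/2)$ we have $|Qf-f|\lesssim M/\delta^2$. Indeed, $QV=V$ and $|Qu-u|\lesssim u\delta^{-3}$ there, while steps longer than $\delta/4$ contribute $O(u(x)e^{-c\delta})$ by (3.6) and (3.12).

Fix distinct atoms $s,s'$ of $\mathcal L$, and let $y,y'\in B(x,\delta/3)$ satisfy $y-y'=s-s'$. Run walks from $y$ and $y'$ under Mineka's coupling [19]. Until they meet, their pair of steps equals $(s,s')$ or $(s',s)$ with the same small fixed probability, and otherwise the two steps are equal. Their difference is a lazy simple walk on $\mathbb Z(s-s')$. Thus the meeting time $T$ satisfies $\mathbb P(T>t)\lesssim t^{-1/2}$.

Let $\vartheta$ be the minimum of $T$, $\lceil\delta^2\rceil$ and the two exit times from $B(x,\delta/2)$. Then $\mathbb E\vartheta\lesssim\delta$. By Wald's identity and Chebyshev's inequality,
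$$\mathbb P(\vartheta<T)\lesssim\mathbb P(T>\delta^2)+\delta^{-2}\,\mathbb E\vartheta\lesssim\delta^{-1}.$$
Dynkin's formula for both walks now gives
$$|f(y)-f(y')|\lesssim M\,\mathbb P(\vartheta<T)+M\delta^{-2}\,\mathbb E\vartheta\lesssim M/\delta.$$
Finitely many differences $s-s'$ generate $\Lambda$. Any two points $y,y'$ of a coset are therefore joined by $O(|y-y'|)$ such moves, which stay within a bounded distance of the segment $[y,y']$. Summing along these moves gives (3.13). ∎

*Proof of Lemma 4.1.* The bounds on $\nabla^ju$ are the interior estimates for positive harmonic functions. By (3.6), the harmonic function $g$ is nonnegative.

Comparison with a supporting half-space shows that Brownian motion from $x$ leaves $B(x,r)$ before leaving $K$ with probability $O(\delta(x)/r)$. With (3.6), this gives
$$u(x)\lesssim\frac{\delta(x)}r\,u(x+rv).\tag{4.2}$$
Hence $u(x+C\delta(x)v)\ge2u(x)$ for a suitable $C$. By Harnack's inequality, $g\lesssim g(x)$ on the segment from $x$ to $x+C\delta(x)v$. Integrating $g$ along it gives $u(x)\lesssim\delta(x)g(x)$, so $g\asymp u/\delta$. The first bound in (4.1) then follows from (4.2) and (3.6).

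Concavity of $u^{1/p}$ gives $u\,\partial_v^2u\le(1-1/p)g^2$. This says that $\partial_v\rho\ge1/p$, so $|\nabla\rho|\gtrsim1$.

The last bound is the classical second derivative estimate in convex domains [13], and we recall its proof. The set $\Omega=\{u>\varepsilon\}$ has a smooth boundary with inner normal $\nu=\nabla u/|\nabla u|$. By log-concavity, $\nabla^2u$ is nonpositive on $\nu^\perp$. Since $\Delta u=0$, it follows that $\nabla^2u(\nu,\nu)\ge0$, that is, $\partial_\nu|\nabla u|^2\ge0$.

Let $\chi$ be a cutoff equal to $1$ on $B(x,r)$ and supported in $B(x,2r)$, with $|\nabla\chi|\lesssim1/r$. Multiply the identity $\Delta|\nabla u|^2=2|\nabla^2u|^2$ by $\chi^2$ and integrate over $\Omega$. The boundary term is nonpositive, and the Cauchy–Schwarz inequality gives
$$\int_\Omega\chi^2|\nabla^2u|^2\le4\int_\Omega|\nabla\chi|^2|\nabla u|^2\lesssim r^{d-4}u(x+rv)^2.$$
It remains to let $\varepsilon\to0$. ∎

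*Proof of Lemma 4.2.* Take a Whitney partition of unity $(\chi_j)$ of $K$, subordinate to balls $B(x_j,\delta(x_j)/100)$ with bounded overlap. Set
$$H=\sum_j\chi_j\sup_{B(x_j,\delta(x_j)/20)}|\nabla^3u|.$$
Then $H(x)\ge\sup_{B(x,\delta(x)/100)}|\nabla^3u|$, and $|\nabla^jH|\lesssim g\delta^{-2-j}$ for $0\le j\le2$. The interior estimate for the harmonic function $\nabla^2u$ gives
$$u(y)H(y)\lesssim g(y)\,\delta(y)^{-d}\int_{B(y,\delta(y)/2)}|\nabla^2u|.$$
We claim that
$$\int_{K\cap B(x,r)}uH\lesssim\frac{r^d\,u(x+rv)^2}{(r+\delta(x))^3}.$$
For $r\ge\delta(x)/2$, integrate the previous inequality, then use Fubini's theorem, the Cauchy–Schwarz inequality and (4.1). For $r<\delta(x)/2$, use $H\lesssim u\delta^{-3}$.

Combining the claim with (3.4) and (3.6), and summing over the radii $2^j\sqrt t$, we find
$$\int k_t(x,y)H(y)\,dy\lesssim\frac{u(x)}{(\sqrt t+\delta(x))^3}.$$
The Green potential $w_0(x)=\int_0^\infty\!\int k_t(x,y)H(y)\,dy\,dt$ therefore satisfies $0\le w_0\lesssim u/\delta$ and $\frac12\Delta w_0=-H$. Interior Schauder estimates give $|\nabla^jw_0|\lesssim g\delta^{-j}$ for $j\le3$.

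Since $u$ and $g$ are harmonic, every smooth function $\psi$ satisfies
$$\Delta\big(g\,\psi(\rho)\big)=g\,\psi''(\rho)\,|\nabla\rho|^2.$$
Take
$$\psi_1(s)=2-(1+s)^{-1/2},\qquad\psi_2(s)=\int_0^s\frac{dt}{\log(2+t)}.$$
Define $w=w_0+g\psi_1(\rho)$ on $\{\delta>1\}$ and $w=u$ elsewhere. Define $\tilde w=g\psi_2(\rho)$ on $K$ and $\tilde w=0$ elsewhere. These functions have the stated sizes. We have $\rho\asymp\delta$, $|\nabla\rho|\gtrsim1$ and $|\nabla^j\rho|\lesssim\delta^{1-j}$. Hence, on $\{\delta>1\}$,
$$\tfrac12\Delta w\le-H-cg\delta^{-5/2},\qquad\tfrac12\Delta\tilde w\le-cu\,h(\delta),\qquad\tfrac12\Delta\sqrt u=-\frac{|\nabla u|^2}{8u^{3/2}}\le-c\frac{\sqrt u}{\delta^2}.\tag{4.3}$$
The third derivatives of $w$, $\tilde w$ and $\sqrt u$ there are respectively $O(g\delta^{-3})$, $O(u\delta^{-3})$ and $O(\sqrt u\,\delta^{-3})$.

Let $f$ be one of $u,w,\tilde w$, with $\alpha=1$, or let $f=\sqrt u$, with $\alpha=1/2$. For $\delta(x)\ge2$, use Taylor's formula on $\{|X|<\delta(x)/100\}$, and (3.6) and (H1) on the complement. This gives
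$$\big|Qf-f-\tfrac12\Delta f\big|(x)\lesssim\sup_{B(x,\delta(x)/100)}|\nabla^3f|+u(x)^\alpha e^{-c\delta(x)}.$$
In particular, $|Qu-u|\lesssim H+ue^{-c\delta}$. For the other three functions, the remainder is absorbed by the terms carrying the constant $c$ in (4.3) when $\delta$ is large. The lemma follows. ∎

### 4.2. Proof of Proposition 3.2

The following lemma converts an error on a Radon–Nikodym derivative into a displacement.

**Lemma 4.3.** *Let $\gamma$ be the standard Gaussian measure on $\mathbb R^M$, and let $\xi:\mathbb R^M\to\mathbb R^d$ have the standard Gaussian law under $\gamma$. Let $\varepsilon,\alpha>0$, and put $\phi=\varepsilon(1+\varepsilon+|\xi|)$. Suppose that a probability measure $\nu$ satisfies, for every Borel set $E$,*
$$\int_Ee^{-\phi}\,d\gamma-\alpha\le\nu(E)\le\int_Ee^{\phi}\,d\gamma+\alpha.$$
*Then $\nu$ and $\gamma$ can be coupled within Euclidean distance $C\varepsilon$ with probability at least $1-\alpha$, where $C$ depends only on $d$.*

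*Proof of Proposition 3.2.* We may assume that $m$ is large. Put $N=\log m$. By (3.3), $\pi_m(z)\ge m^{-C}$. Bernstein's inequality then shows that, outside an event of conditional probability $m^{-A}$,
$$|S_t-S_s|\le C_1\sqrt{N\max(t-s,N)}\qquad(0\le s<t\le m).\tag{4.4}$$

*Half of a bridge.* Let $C_2$ be a large constant and let $C_2N\le\ell\le m$. Put $j=\lfloor\ell/2\rfloor$. Suppose that $|y|\le C_1\sqrt{N\ell}$ and $\pi_\ell(y)>0$. We claim that the walk bridge and the Brownian bridge from $0$ to $y$ of duration $\ell$ can be coupled on $[0,j]$ within $O(N)$, outside an event of probability $O(m^{-A-1})$.

The walk bridge is unchanged if $\mathcal L$ is replaced by the tilted law of mean $y/\ell$. This tilt is small when $C_2$ is large, and its covariance is $I+O(\sqrt{N/\ell})$. A Brownian bridge from $0$ to $0$ has supremum $O(\sqrt{N\ell})$ with the required probability, so normalizing the covariance costs $O(N)$. By the uniformity noted after (3.3), it suffices to prove the claim for $y=0$.

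On $[0,j]$, the two bridges have densities
$$L^S=\frac{\pi_{\ell-j}(-S_j)}{\pi_\ell(0)},\qquad L^B=\frac{\varphi_{\ell-j}(-B_j)}{\varphi_\ell(0)}$$
with respect to the free processes, and both densities are bounded. Couple the free processes by (3.2). Outside an event of probability $O(m^{-A-1})$, we have $\sup_{t\le j}|S_t-B_t|\lesssim N$ and $|B_j|\lesssim\sqrt{N\ell}$. For $C_2$ large, (3.3) then applies and gives
$$\Big|\log\frac{L^S}{L^B}\Big|\lesssim\frac1{\sqrt\ell}+\frac{|S_j|^3}{\ell^2}+\frac{N(|B_j|+N)}\ell\lesssim\frac N{\sqrt\ell}\Big(1+\frac N{\sqrt\ell}+\frac{|B_j|}{\sqrt\ell}\Big).$$

Now weight the joint law by $L^S$. The walk becomes the first half of the bridge, and it is still within $O(N)$ of $B$ with the required probability. Let $\nu$ be the new law of $(B_1,\dots,B_j)$, and let $\gamma$ be the law of this vector for the Brownian bridge. In linear coordinates that make $\gamma$ standard, Lemma 4.3 applies with
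$$\xi=\frac{B_j}{\sqrt{j(\ell-j)/\ell}},\qquad\varepsilon=\frac{CN}{\sqrt\ell},\qquad\alpha=Cm^{-A-1}.$$
Under $\gamma$, each $B_t$ has covariance at most $\ell I$. A displacement $C\varepsilon$ in the standard coordinates therefore moves the path by at most $C\varepsilon\sqrt\ell\lesssim N$. Gluing the two couplings proves the claim at integer times. Filling in the Brownian path between integers adds $O(\sqrt N)$.

*Iteration.* Put $\ell_0=m$, $\ell_{i+1}=\lceil\ell_i/2\rceil$ and $t_i=m-\ell_i$. Suppose that $S$ and a Brownian bridge $\beta$ from $0$ to $z$ have been constructed up to time $t_i$. Given this past, apply the claim with $\ell=\ell_i$ and $y=z-S_{t_i}$. If $y$ is too large, in which case (4.4) fails, use an independent coupling instead.

Translate the resulting Brownian piece by $S_{t_i}$ and add the affine function $(1-t/\ell_i)(\beta_{t_i}-S_{t_i})$. This gives a continuation of $\beta$ with the correct conditional law. When the coupling succeeds,
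$$|\beta_{t_i+t}-S_{t_i+t}|\le(1-t/\ell_i)\,|\beta_{t_i}-S_{t_i}|+CN\qquad(0\le t\le t_{i+1}-t_i).$$
At the end of the piece, the factor $1-t/\ell_i$ is at most $2/3$. The error thus remains $O(N)$ through all $O(N)$ stages.

Stop when $\ell_i<C_2N$. On the remaining interval, both paths oscillate by $O(N)$ outside an event of probability $O(m^{-A})$, by (4.4) and Gaussian tail bounds. Taking $B^{br}_t=\beta_t-tz/m$ concludes the proof. ∎

*Proof of Lemma 4.3.* Let $\Phi$ be the standard normal distribution function, and suppose that $\gamma(E)=\Phi(t)$. Write $t^\pm$ for the positive and negative parts of $t$. Gaussian tail bounds give
$$\gamma\big(|\xi|>C(1+t^-)+r\ \big|\ E\big)\le e^{-r^2/4}\qquad(r\ge0).$$
The same bound holds for $E^c$ with $t^+$ in place of $t^-$. Integrating the first bound, and using Jensen's inequality with the second, we get
$$\nu(E)\le\Phi(t)\,e^{C\varepsilon(1+\varepsilon+t^-)}+\alpha,\qquad\nu(E^c)\ge\Phi(-t)\,e^{-C\varepsilon(1+\varepsilon+t^+)}-\alpha.\tag{4.5}$$

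Let $s=C'\varepsilon$ with $C'$ large, and recall that $(\log\Phi)'(-r)\ge c(1+r)$ for $r\ge0$. If $t\le-s/2$, then
$$\log\frac{\Phi(t+s)}{\Phi(t)}\ge cs(1+s+t^-),$$
and we use the first bound in (4.5). If $t>-s/2$, then
$$\log\frac{\Phi(-t)}{\Phi(-t-s)}\ge cs(1+s+t^+),$$
and we use the second. In both cases $\nu(E)\le\Phi(t+s)+\alpha$.

By the Gaussian isoperimetric inequality, $\nu(E)\le\gamma(E^s)+\alpha$, where $E^s$ is the closed $s$-neighborhood of $E$. This also holds when $\gamma(E)\in\{0,1\}$. Strassen's theorem [11, Section 11.6] provides the coupling. ∎

### 4.3. Proof of Theorem 2.1 (i) and (ii)

We again state two lemmas first. Put
$$\mathcal A_n=\sum_{t=0}^{n-1}(1+\delta(S_t))^{-2},\qquad L_n=\log\Big(2+\max_{t\le n}|S_t|\Big).$$

**Lemma 4.4.** *Fix $x$ with $V(x)>0$. Then $\mathbb E^V_x[e^{c\mathcal A_n}+e^{L_n}]\le Cn^C$. In particular, $\mathcal A_n$ and $L_n$ are $O(\log n)$, both almost surely and in every $L^q$. Moreover, for each $j\ge0$,*
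$$\mathbb E_x^V\sum_{t\ge0}h(\delta(S_t))\,(1+|X_{t+1}|^j)<\infty.\tag{4.6}$$

**Lemma 4.5.** *Fix $q\ge2$ and $A\ge1$. Let $x\in K$ with $\delta=\delta(x)$ large enough, and let $m\in[\delta,\delta^2]$ be an integer. One can construct a walk $(S_t)_{t\le m}$ with law $\mathbb P_x^V$, a copy $(Y_t)_{t\le m}$ of $Z^x$, an event $G$ and a random vector $\eta$ with the following properties, uniformly in $x$ and $m$.*

*(a) $\mathbb P(G^c)\lesssim e^{-c\delta^2/m}+\delta^{-A}$.*

*(b) On $G$, both paths stay in $B(x,\delta/8)$, $Y_m-S_m=\eta$, and $\sup_{t\le m}|Y_t-S_t|\le|\eta|+C\log\delta$.*

*(c) $\mathbb E|\eta|^q\lesssim1$ and $|\mathbb E\eta|\lesssim m/\delta^2$.*

*Proof of Theorem 2.1 (i) and (ii).*

*Construction.* For (i), put $m(\delta)=\lfloor\delta^2/\sqrt{\log\delta}\rfloor$ and use Lemma 4.5 with exponent $4$ and $A=1$. For (ii), assume $q\ge2$, put $m(\delta)=\lfloor\delta^2/(A'\log\delta)\rfloor$, and use the lemma with exponent $4q$ and $A=5q$. Here $A'$ is chosen so large that $\mathbb P(G^c)\lesssim\delta^{-5q}$. In both cases, fix $R_1$ so that the lemma applies and gives $\mathbb P(G)\ge1/2$ whenever $\delta\ge R_1$.

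Start with $T_0=0$. Let $\mathcal G_i$ be the $\sigma$-field generated by the blocks before block $i$, and put $x_i=S_{T_i}$ and $\delta_i=\delta(x_i)$. Given $\mathcal G_i$, construct block $i$ as follows.

- If $\delta_i\ge R_1$ (an *interior block*), take $m_i=m(\delta_i)$. Use Lemma 4.5 to sample the next $m_i$ steps together with $Y^i$, $G_i$ and $\eta_i$.
- If $\delta_i<R_1$ (a *boundary block*), take $m_i=1$. Sample one step of the conditioned walk and an independent copy $Y^i$ of $Z^{x_i}$ on $[0,1]$. Put $G_i=\emptyset$ and $\eta_i=0$.

Set $T_{i+1}=T_i+m_i$. The resulting walk has law $\mathbb P_x^V$. Given $\mathcal G_i$, the process $Y^i_t-x_i-\int_0^tb(Y^i_s)\,ds$ is a Brownian motion on $[0,m_i]$. The concatenation of these processes is therefore a Brownian motion $W$. Let $Z^x$ and $Z$ be driven by $W$, so that $|Z^x-Z|\le|x|$.

*Propagation of errors.* Define
$$D_i=Z^x_{T_i}-x_i,\qquad a_i=\frac{m_i}{(1+\delta_i)^2}\le1,\qquad\bar\eta_i=\eta_i-\mathbb E[\eta_i\mid\mathcal G_i],$$
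and
$$O_i=\sup_{t\le m_i}|S_{T_i+t}-x_i|+\sup_{t\le m_i}|Y^i_t-x_i|.$$

On $G_i$ we have $|\eta_i|\le\delta_i/4$. Hence $Y^i$ and $Y^i-\eta_i$ stay in $B(x_i,3\delta_i/8)$, where $|\nabla b|\lesssim\delta_i^{-2}$. The path $\Gamma_t=Z^x_{T_i+t}-(Y^i_t-\eta_i)$ is differentiable, and
$$\Gamma_t'=\big[b(Z^x_{T_i+t})-b(Y^i_t-\eta_i)\big]+\big[b(Y^i_t-\eta_i)-b(Y^i_t)\big].$$
The first bracket has a nonpositive scalar product with $\Gamma_t$, and the second is $O(|\eta_i|\delta_i^{-2})$. This argument is pathwise, so it does not matter that $\eta_i$ depends on the whole block. Since $\Gamma_0=D_i+\eta_i$ and $\Gamma_{m_i}=D_{i+1}$, we get$$|D_{i+1}|\le|D_i+\eta_i|+Ca_i|\eta_i|\qquad\text{on }G_i.$$
Outside $G_i$, (3.8) gives $|D_{i+1}|\le|D_i|+O_i$. By Lemma 4.5(c), we have in all cases
$$|D_{i+1}|\le|D_i+\bar\eta_i|+\zeta_i,\qquad\zeta_i:=Ca_i(1+|\eta_i|)+\mathbf 1_{G_i^c}(O_i+|\bar\eta_i|).\tag{4.7}$$
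It follows that $|D_{i+1}|^2\le|D_i+\bar\eta_i|^2+2|D_{i+1}|\zeta_i$.

Let $J$ be the number of indices with $T_i<n$, and note that $\{i<J\}\in\mathcal G_i$. Put
$$D^*=\max_{i\le J}|D_i|,\qquad\Sigma=\sum_{i<J}|\bar\eta_i|^2,\qquad M^*=\max_{j\le J}\Big|\sum_{i<j}\langle D_i,\bar\eta_i\rangle\Big|.$$
Since $D_0=0$, summation gives
$$(D^*)^2\le2M^*+\Sigma+2D^*\sum_{i<J}\zeta_i.\tag{4.8}$$
Inside each block we use (3.8) and Lemma 4.5(b), and obtain
$$\sup_{t\le n}|S_t-Z_t|\lesssim1+D^*+L_n+\sqrt\Sigma+\sum_{i<J}\zeta_i.\tag{4.9}$$

Finally, let $\tilde G_i$ be the event that block $i$ is a boundary block or that $G_i$ holds. Then $\mathbb P(\tilde G_i\mid\mathcal G_i)\ge1/2$. On $\tilde G_i$, we have $1+\delta(S_t)\asymp1+\delta_i$ for the integers $T_i\le t<T_{i+1}$. Therefore
$$\sum_{i<J}a_i\mathbf 1_{\tilde G_i}\lesssim1+\mathcal A_n.\tag{4.10}$$
Write $N=\log n$.

*Proof of (i).* For both types of block,
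$$\mathbb P(G_i^c\mid\mathcal G_i)\lesssim m_ih(\delta_i)\lesssim\mathbb E\Big[\sum_{T_i\le t<T_{i+1}}h(\delta(S_t))\ \Big|\ \mathcal G_i\Big].$$
For interior blocks, the first inequality is $e^{-c\sqrt{\log\delta}}\lesssim(\log\delta)^{-5/2}$. By (4.6), almost surely $G_i$ holds for all but finitely many $i$. Hence (4.10) and Lemma 4.4 give, almost surely,
$$\sum_{i<J}a_i=O(N),\qquad J\lesssim\sqrt{L_n}\sum_{i<J}a_i=O(N^{3/2}).$$

A locally square-integrable martingale $M$ satisfies $M_j=O(1+\langle M\rangle_j^{0.55})$ almost surely. Apply this to the compensated sums of $a_i|\eta_i|$, of $|\bar\eta_i|^2$ and of $\langle D_i,\bar\eta_i\rangle$. We get
$$\sum_{i<J}\zeta_i=O(N),\qquad\Sigma=O(N^{3/2}),\qquad M^*=O\big(1+(D^*)^{1.1}N^{0.825}\big).$$
Now (4.8) forces $D^*=O(N)$, and (4.9) proves (i).

*Proof of (ii).* For nonnegative variables $U_i$ and $j\ge1$, the Burkholder–Garsia inequality states that $\|\sum\mathbb E[U_i\mid\mathcal G_i]\|_{L^j}\le j\|\sum U_i\|_{L^j}$. Apply it to (4.10). With Lemma 4.4 and the bound $J\lesssim L_n\sum_{i<J}a_i$, it gives, for every $j$,
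$$\Big\|\sum_{i<J}a_i\Big\|_{L^j}\lesssim N,\qquad\|J\|_{L^j}\lesssim N^2.$$

In an interior block, the conditional $L^{4q}$ norm of $O_i$ is $O(\delta_i)$. This follows from (3.9) and from (4.11) below. Also, $a_i^{-1}\lesssim\log\delta_i$ and $\mathbb P(G_i^c\mid\mathcal G_i)\lesssim\delta_i^{-5q}$. The Cauchy–Schwarz inequality gives $\mathbb E[(\zeta_i/a_i)^{2q}\mid\mathcal G_i]\lesssim1$.

In a boundary block, $a_i\asymp1$ and $\zeta_i\lesssim1+|X_{T_i+1}|+\sup_{t\le1}|Y^i_t-x_i|$. By (4.6) and (3.9), the sum of $\zeta_i^{2q}$ over all boundary blocks has finite expectation. Altogether,
$$\mathbb E\sum_{i<J}a_i(\zeta_i/a_i)^{2q}\lesssim N,\qquad\mathbb E\sum_{i<J}|\bar\eta_i|^{2q}\lesssim N^2.$$
Hölder's inequality gives
$$\Big(\sum_{i<J}\zeta_i\Big)^{2q}\le\Big(\sum_{i<J}a_i\Big)^{2q-1}\sum_{i<J}a_i(\zeta_i/a_i)^{2q},\qquad\Sigma^q\le J^{q-1}\sum_{i<J}|\bar\eta_i|^{2q}.$$
Take square roots and then expectations, using the Cauchy–Schwarz inequality. This shows that $\sum_{i<J}\zeta_i$ and $\sqrt\Sigma$ are $O(N)$ in $L^q$.

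The norm $\|D^*\|_{L^q}$ is finite, by (4.7) and $J\le n$. The Burkholder–Davis–Gundy inequality gives
$$\|M^*\|_{L^{q/2}}\lesssim\|D^*\sqrt\Sigma\|_{L^{q/2}}\lesssim N\|D^*\|_{L^q}.$$
Thus (4.8) yields $\|D^*\|_{L^q}^2\lesssim N\|D^*\|_{L^q}+N^2$. Hence $\|D^*\|_{L^q}\lesssim N$, and (4.9) proves (ii). ∎

*Proof of Lemma 4.4.* By (3.12), $V(y)\lesssim u(\hat y)$. By Lemma 4.2, for $c$ small the process $\sqrt{u(\hat S_n)}\,e^{2c\mathcal A_n}\mathbf 1_{\{\tau>n\}}$ is a supermartingale under $\mathbb P_x$. The Cauchy–Schwarz inequality gives
$$\mathbb E_x^Ve^{c\mathcal A_n}\lesssim\mathbb E_x\big[u(\hat S_n)e^{c\mathcal A_n};\tau>n\big]\lesssim\big(\mathbb E_xu(\hat S_n)^{3/2}\big)^{1/2}\lesssim n^C.$$
The bound on $e^{L_n}$ follows from the polynomial growth of $V$. The almost sure and $L^q$ bounds then follow from Markov's inequality and the Borel–Cantelli lemma.

By (3.6), $V(S_{t+1})\lesssim u(\hat S_t)(1+|X_{t+1}|)^p$ on $\{\tau>t\}$. The expectation in (4.6) is therefore at most a constant times
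$$\mathbb E_x\sum_{t<\tau}u(\hat S_t)\,h(\delta(\hat S_t)).$$
By Lemma 4.2 and Dynkin's formula, this is $O(\tilde w(\hat x))$. ∎

*Proof of Lemma 4.5.* By Theorem 3.1 and (3.6), the densities of $\mathbb P^V_x$ and of $Z^x$ on $[0,m]$ with respect to the free processes satisfy
$$\frac{V(S_m)}{V(x)}\mathbf 1_{\{\tau>m\}}\lesssim\Big(1+\frac{|S_m-x|}\delta\Big)^p,\qquad\frac{u(B_m)}{u(x)}\le\Big(1+\frac{|B_m-x|}\delta\Big)^p.\tag{4.11}$$
In particular, they are bounded in $L^2$.

Let $\chi$ be a smooth cutoff with values in $[0,1]$, equal to $1$ on $B(x,\delta/8)$ and supported in $B(x,\delta/5)$, with $|\nabla^j\chi|\lesssim\delta^{-j}$. Put
$$\tilde u=1-\chi+\chi\,\frac u{u(x)},\qquad\tilde V=1-\chi+\chi\,\frac V{u(x)}.$$
Then $\tilde u\asymp\tilde V\asymp1$ and $|\nabla^j\tilde u|\lesssim\delta^{-j}$. By Theorem 3.1, the function $f=\tilde V-\tilde u$ is $O(\delta^{-1})$, and it is $O(\delta^{-2})$-Lipschitz on each coset of $\Lambda$.

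Let $\tilde S$ be the free walk from $x$ weighted by $\tilde V(S_m)$, and let $\tilde Y$ be Brownian motion from $x$ weighted by $\tilde u(B_m)$. Both laws are normalized. On the set of paths that stay in $B(x,\delta/8)$, the laws of $\tilde S$ and $S$ are proportional. By Bernstein's inequality and (4.11), both give this set probability $1-O(e^{-c\delta^2/m})$. We can therefore couple $S$ and $\tilde S$ so that, with this probability, they coincide and stay in the ball. The same holds for $Y$ and $\tilde Y$. It remains to couple $\tilde S$ and $\tilde Y$, and we take $\eta=\tilde Y_m-\tilde S_m$.

*The mean of $\eta$.* With the free processes started at $0$,
$$\mathbb E\eta=\frac{\mathbb E[B_m\tilde u(x+B_m)]}{\mathbb E\tilde u(x+B_m)}-\frac{\mathbb E[S_m\tilde V(x+S_m)]}{\mathbb E\tilde V(x+S_m)}.$$
The third derivatives of $z\mapsto z\tilde u(x+z)$ are $O(\delta^{-2})$. By Lindeberg's replacement argument, changing $B_m$ to $S_m$ in the first numerator costs $O(m\delta^{-2})$. If $S'_m$ is an independent copy of $S_m$, then
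$$\big|\mathbb E[S_mf(x+S_m)]\big|=\tfrac12\big|\mathbb E\big[(S_m-S'_m)\big(f(x+S_m)-f(x+S'_m)\big)\big]\big|\lesssim m\delta^{-2}.$$
The numerators thus differ by $O(m\delta^{-2})$, and each is $O(m/\delta)$. The denominators are of order one, and they differ by $O(m\delta^{-3}+\delta^{-1})=O(\delta^{-1})$. Hence $|\mathbb E\eta|\lesssim m/\delta^2$ in any coupling.

*The endpoints.* Let $\mu$ be the law of $(\tilde Y_m-x)/\sqrt m$. Let $U$ be an independent uniform point of a bounded fundamental cell of $\Lambda$. Let $\nu$ be the law of $(\tilde S_m-x+U)/\sqrt m$ conditioned on $|\tilde S_m-x|\le m^{2/3}$. The excluded event has probability $O(e^{-cm^{1/3}})$, so the conditioning and the addition of $U$ move $\tilde S_m$ by $O(1)$ in $\mathcal W_q$.

By (3.3), the bounds on $\tilde u$ and $f$, and the comparison of the denominators above,
$$\Big|\frac{d\nu}{d\mu}(\xi)-1\Big|\lesssim\frac{1+|\xi|^3}{\sqrt m}\qquad(\xi\in\mathbb R^d).$$
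Here we used $\delta\ge\sqrt m$. Outside the support of $\nu$ the bound holds because $|\xi|^3\gtrsim\sqrt m$. Now (3.5) gives $\mathcal W_q(\nu,\mu)\lesssim m^{-1/2}$. We can thus couple the endpoints with $\mathbb E|\eta|^q\lesssim1$.

*The paths.* Given their endpoints, $\tilde S$ and $\tilde Y$ are free bridges. Outside an event of probability $O(m^{-A})$, we have $|\tilde S_m-x|^2\le Cm\log m$. In that case, take $B^{br}$ from Proposition 3.2, applied with a large enough parameter. Otherwise take an independent $B^{br}$. Set
$$\tilde Y_t=x+\tfrac tm(\tilde Y_m-x)+B^{br}_t.$$
Then $\sup_{t\le m}|\tilde Y_t-\tilde S_t|\le|\eta|+C\log m$ outside an event of probability $O(m^{-A})$. Glue the three couplings, and let $G$ be the event that all three succeed. ∎

### 4.4. Proof of Theorem 2.3 and of the upper bounds in Theorem 2.2

The upper bound for $\mu_n^\infty$ follows from Theorem 2.1(ii) and scaling. For the excursion, we use the conditioned walk on the first and last thirds, so that the remaining Radon–Nikodym derivative is bounded. The shift of the cone used below is taken from [7].

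Put $a=\lfloor n/3\rfloor$ and $m=n-2a$, and fix a large constant $A$. Let $r=C_0\log n$. We choose $C_0$ so that, for durations at most $n$, the errors in (3.2) and Proposition 3.2 are at most $r$ outside events of probability $O(n^{-A})$. We prove that, uniformly in $F\in\mathcal F$,
$$\frac{n^{p+d/2}}{|\Lambda|V(x)V'(y)}\,\mathbb E_x[F_n(S);\ \tau>n,\ S_n=y]=\kappa^{ex}\int F\,d\mu^{ex}+O\Big(\frac r{\sqrt n}\Big).\tag{4.12}$$

*Survival bounds.* Let $n/8\le j\le n$. By (3.1) and (3.2), $\mathbb P_z(\tau>j)\le k_j(z+rv)+O(n^{-A})$. Comparison with a half-space in the first case, and (3.7) and (3.12) in the second, give
$$\mathbb P_z(\tau>j)\lesssim\begin{cases}r/\sqrt n&\text{if }\delta(z)\le r,\\ n^{-p/2}V(z)&\text{if }\delta(z)>r.\end{cases}\tag{4.13}$$
The Markov property at time $a$ yields
$$\mathbb P_x(\tau>n)\lesssim n^{-p/2}+\frac r{\sqrt n}\,\mathbb P_x(\tau>a).$$
By induction, $\mathbb P_x(\tau>n)\lesssim n^{-p/2}$. The same bound holds for the reversed walk from $y$.

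*Change of measure.* Let $z$ and $z'$ be the positions at times $a$ and $n-a$. Consider the event
$$\mathcal D=\big\{\delta(z)>r,\ \delta(z')>r,\ |z'-z|^2\le Am\log m\big\}.$$
If $\delta(z)\le r$, then (4.13) and the bound on $\sup\pi_j$ give
$$\mathbb P_z(\tau>m,\ S_m=z')\le\mathbb P_z(\tau>\lfloor m/2\rfloor)\,\sup\pi_{\lceil m/2\rceil}\lesssim n^{-d/2}\,\frac r{\sqrt n}.$$
By time reversal, the same bound holds if $\delta(z')\le r$. The two outer thirds survive with probability $O(n^{-p})$. If $|z'-z|^2>Am\log m$, then $\pi_m(z'-z)\lesssim n^{-p-d/2-1}$, because $A$ is large. Thus $\mathcal D^c$ contributes $O(r/\sqrt n)$ to the left side of (4.12).

The contribution of $\mathcal D$ is $\mathbb E\Psi$, where
$$\Psi=n^{p+d/2}\,\mathbf 1_{\mathcal D}\,\frac{\pi_m(z'-z)}{|\Lambda|V(z)V'(z')}\,\mathbf 1_{\{\sigma\subset K\}}\,F_n(S\oplus\sigma\oplus S').$$
Here $S$ and $S'$ are independent conditioned walks from $x$ and $y$, the second with steps $-X_i$. We have $z=S_a$ and $z'=S'_a$, and $\sigma$ is a free walk bridge of duration $m$ from $z$ to $z'$. The assumption on $n$ ensures that $z'-z\in ms_0+\Lambda$. Let $\Psi^B$ be the integrand in (3.11), including the factor $n^{p+d/2}$.

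*Coupling.* Couple $(S,Z)$ and $(S',Z')$ independently, by Theorem 2.1(ii) with $q=4$. Then
$$\mathcal E=r+\sup_{t\le a}|S_t-Z_t|+\sup_{t\le a}|S'_t-Z'_t|$$
satisfies $\|\mathcal E\|_{L^4}\lesssim r$. Given these four paths, on $\mathcal D$, couple $\sigma$ with a bridge $B^{br}$ by Proposition 3.2. On $\mathcal D^c$, take any $B^{br}$ with the correct conditional law. Let $\beta$ be $B^{br}$ plus the chord from $Z_a$ to $Z'_a$.

On $\mathcal D$, we have $\|\sigma-\beta\|_\infty\le\mathcal E$ outside an event of conditional probability $O(n^{-A})$. The prefactor in $\Psi$ is $O(n^p)$, so this event contributes $O(1/n)$.

Let $\overline\Psi$ and $\overline\Psi^B$ be the conditional expectations of $\Psi$ and $\Psi^B$ given the four outer paths. By (3.7), $\overline\Psi^B$ is bounded. So is $\overline\Psi$, since (3.1), (3.3) and (3.12) give
$$|\overline\Psi|\lesssim\mathbf 1_{\mathcal D}\,n^{p+d/2}\,\frac{k_m(z+rv,z'+rv)}{u(z)u(z')}+\frac1n\lesssim1.$$

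Put $\xi=(Z'_a-Z_a)/\sqrt m$ and
$$\Theta=\mathcal E\,(1+|\xi|^3)\Big(\frac1{\delta(Z_a)}+\frac1{\delta(Z_a')}+\frac1{\sqrt n}\Big).$$
Suppose that $\Theta$ is less than a small constant and that $|\xi|^2\le\frac A2\log m$. Then $\mathcal D$ holds, and we compare the three factors of $\Psi$ and $\Psi^B$.

- By (3.3), (3.6) and (3.12), the ratio of the prefactors is $1+O(\Theta)$.
- When the coupling of the bridges succeeds, the values of $F_n$ differ by at most $\mathcal E/\sqrt n\le\Theta$.
- In the same case, by (3.1), both indicators lie between those of $\{\beta-\mathcal Ev\subset K\}$ and $\{\beta+\mathcal Ev\subset K\}$.

The contribution of the difference of the last two indicators is at most a constant times
$$n^{p+d/2}\,\frac{k_m(Z_a+\mathcal Ev,Z'_a+\mathcal Ev)-k_m(Z_a-\mathcal Ev,Z'_a-\mathcal Ev)}{u(Z_a)u(Z'_a)}.$$
By (3.7) and the interior gradient estimate for the heat equation,
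$$|\nabla_{z_1}k_m(z_1,z_2)|\lesssim m^{-p-d/2}\,u(z_1)u(z_2)\big(\delta(z_1)^{-1}+m^{-1/2}\big),$$
and symmetrically in $z_2$. This contribution is therefore $O(\Theta)$ as well.

When one of our two suppositions fails, we use the boundedness of $\overline\Psi$ and $\overline\Psi^B$. In all cases,
$$|\overline\Psi-\overline\Psi^B|\lesssim\Theta+\mathbf 1_{\{|\xi|^2>\frac A2\log m\}}.$$
By Lemma 4.1 and homogeneity, $u/\delta\lesssim|\cdot|^{p-1}$. The bound on the density of $Z_1$ thus gives $\mathbb E\,\delta(Z_1)^{-2}<\infty$, and it shows that $\xi$ has Gaussian tails. Hölder's inequality with exponents $4,4,2$ yields $\mathbb E\Theta\lesssim r/\sqrt n$. The last indicator has expectation $O(1/n)$. This proves (4.12).

*The meander.* We use (3.10), with $m=n-a$ and $\mathcal D=\{\delta(S_a)>r\}$. By (4.13), $\mathcal D^c$ again contributes $O(r/\sqrt n)$ after normalization. The prefactors are now $n^{p/2}/V(S_a)$ and $n^{p/2}/u(Z_a)$. The path $\sigma$ is a free walk from $S_a$, and its increments are coupled with those of $\beta$ by (3.2).

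Repeat the comparison with $k_m(\cdot)$ in place of $k_m(\cdot,\cdot)$, and with $\Theta=\mathcal E(\delta(Z_a)^{-1}+n^{-1/2})$. The required bounds are (3.7) and $|\nabla k_m(z)|\lesssim m^{-p/2}u(z)(\delta(z)^{-1}+m^{-1/2})$. We obtain
$$\frac{n^{p/2}}{V(x)}\,\mathbb E_x[F_n(S);\ \tau>n]=\kappa^{me}\int F\,d\mu^{me}+O\Big(\frac r{\sqrt n}\Big).\tag{4.14}$$

Taking $F=1$ in (4.12) and (4.14) proves Theorem 2.3. Dividing each identity by its value at $F=1$ proves the upper bounds in Theorem 2.2. ∎

### 4.5. Proof of the lower bounds

We adapt the Erdős–Rényi argument [15], counting steep increments so that the estimates survive the conditioning. Let $I$ be the Cramér function of the first coordinate of $X$. This coordinate is discrete, so $I(s)$ does not coincide with $s^2/2$ near $0$.

After changing the sign of the coordinate if necessary, we can choose small numbers $\alpha>\varepsilon>0$ such that
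$$I(\alpha)<\tfrac12,\qquad(\alpha+\varepsilon)^2<1,\qquad I(\alpha)\notin\Big[\tfrac12(\alpha-\varepsilon)^2,\ \tfrac12(\alpha+\varepsilon)^2\Big].$$
Put $j=\lfloor\log n\rfloor$, and fix $\asymp n/j$ consecutive intervals of length $j$, with integer endpoints, inside $[n/3,2n/3]$. Let $\mathcal N(\omega,s)$ count those on which the first coordinate of $\omega$ increases by at least $sj$.

For the free walk, Cramér's theorem and binomial concentration give
$$\mathcal N(S,\alpha)=n^{1-I(\alpha)+o(1)}$$
outside an event of probability $O(e^{-c\sqrt n})$. Each of the three conditioned laws has a density whose $L^2$ norm is at most polynomial in $n$, by (3.12) and Theorem 2.3. The estimate therefore holds with probability tending to one under each of them.

Under $\mu^\infty$, $\mu^{me}$ and $\mu^{ex}$, the increments on $[1/3,2/3]$ have a law that is absolutely continuous with respect to Wiener measure. Let $\omega$ be any of these processes, rescaled to $[0,n]$. With probability tending to one,
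$$\mathcal N(\omega,\alpha\pm\varepsilon)=n^{1-(\alpha\pm\varepsilon)^2/2+o(1)}.$$

If $\sup_{t\le n}|S_t-\omega_t|\le\varepsilon j/2$, then
$$\mathcal N(\omega,\alpha+\varepsilon)\le\mathcal N(S,\alpha)\le\mathcal N(\omega,\alpha-\varepsilon).$$
For large $n$, this contradicts the choice of $\alpha$ and $\varepsilon$. Hence, uniformly over couplings, the error exceeds $\varepsilon j/2$ with probability tending to one. This proves Theorem 2.1(iii). By (2.1), it also proves the lower bounds in Theorem 2.2. ∎

## References

[1] R. Bañuelos and R. G. Smits, Brownian motion in cones, *Probab. Theory Related Fields* 108 (1997).

[2] P. Biane, P. Bougerol and N. O'Connell, Littelmann paths and Brownian paths, *Duke Math. J.* 130 (2005).

[3] O. Collin and S. Popov, Rate of escape of the conditioned two-dimensional simple random walk, arXiv:2306.08761.

[4] L. Coutin and L. Decreusefond, Donsker's theorem in Wasserstein-1 distance, *Electron. Commun. Probab.* 25 (2020).

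[5] L. Decreusefond and A. Jacquet, Rate of convergence of the conditioned random walk towards the Brownian bridge, arXiv:2601.11162.

[6] D. Denisov, A. Tarasov and V. Wachtel, Corrected diffusion approximation for random walks conditioned to stay positive, arXiv:2602.18120.

[7] D. Denisov and V. Wachtel, Random walks in cones, *Ann. Probab.* 43 (2015).

[8] D. Denisov and V. Wachtel, Alternative constructions of a harmonic function for a random walk in a cone, *Electron. J. Probab.* 24 (2019).

[9] D. Denisov and V. Wachtel, Random walks in cones revisited, arXiv:2112.10244.

[10] E. Dimitrov and X. Wu, KMT coupling for random walk bridges, *Probab. Theory Related Fields* 179 (2021).

[11] R. M. Dudley, *Real Analysis and Probability*, Cambridge University Press, 2002.

[12] J. Duraj and V. Wachtel, Invariance principles for random walks in cones, *Stochastic Process. Appl.* 130 (2020).

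[13] P. Grisvard, *Elliptic Problems in Nonsmooth Domains*, Pitman, 1985.

[14] P. Gyrya and L. Saloff-Coste, *Neumann and Dirichlet Heat Kernels in Inner Uniform Domains*, Astérisque 336 (2011).

[15] P. Erdős and A. Rényi, On a new law of large numbers, *J. Analyse Math.* 23 (1970).

[16] J. Komlós, P. Major and G. Tusnády, An approximation of partial sums of independent RV's, and the sample DF, I and II, *Z. Wahrsch. Verw. Gebiete* 32 (1975) and 34 (1976).

[17] G. F. Lawler and J. A. Trujillo Ferreras, Random walk loop soup, *Trans. Amer. Math. Soc.* 359 (2007).

[18] M. Ledoux, On optimal matching of Gaussian samples, *Zap. Nauchn. Sem. POMI* 457 (2017).

[19] T. Lindvall, *Lectures on the Coupling Method*, Wiley, 1992.

[20] J. W. Pitman, One-dimensional Brownian motion and the three-dimensional Bessel process, *Adv. in Appl. Probab.* 7 (1975).

[21] W. Richter, Multi-dimensional local limit theorems for large deviations, *Theory Probab. Appl.* 3 (1958).

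[22] A. Yu. Zaitsev, Multidimensional version of the results of Komlós, Major and Tusnády for vectors with finite exponential moments, *ESAIM Probab. Statist.* 2 (1998).
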